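# Evolutionary games with edge-based environmental feedback can approximate every time course that imitation allows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which time courses of cooperation the edge-based feedback model of Betz, Fu, and Masuda can approximate in a large well-mixed population. If players revise their strategies at unit rate, the fraction $x$ of cooperators obeys the speed limit $|\dot x|\le x(1-x)$ in the large-population limit. We prove that the model imposes no other restriction. For each $\delta>0$, we construct one parameter set with negative feedback for which the agent-based dynamics can follow every path obeying this limit, over any finite horizon. The error is at most $\delta$ in $x$ and a factor $1\pm\delta$ in speed, with probability tending to one as the population grows. The path is selected by four finely tuned initial frequencies. The construction uses a fast environment and strong selection. For such initial conditions and payoffs in $[0,1]$, a selection intensity $\beta$ of order at least $1/\delta$ is necessary, and the largest possible entropy grows linearly in $\beta$. For suitable parameters, the four-dimensional mean-field approximation also has positive topological entropy. We do not claim that the constructed trajectories are attracting.

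**keywords**: evolutionary game theory, feedback-evolving games, strong selection, chaos, relay system, entropy

## 1 Introduction

A model of the evolution of cooperation is informative to the extent that it excludes some outcomes. With two strategies and fixed payoffs, replicator dynamics in a well-mixed population exclude almost everything, because the fraction of cooperators must change monotonically [1]. In this paper, we ask what remains excluded when each pair of players shares its own environment.

Feedback-evolving games let the payoffs respond to the players' actions. One environmental variable shared by the population can produce heteroclinic cycles or limit cycles [2–4]. Such systems are planar and cannot be chaotic. Su et al. instead attached a game to each edge and studied weak selection [5]. Betz, Fu, and Masuda considered edges that switch between a depleted state favoring cooperation and a rich state favoring defection [6]. For well-mixed populations, they derived a four-dimensional mean-field approximation and found bistability and a Hopf bifurcation. Their analysis does not determine whether more complicated behavior is possible.

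Complicated game dynamics are known in other settings. Replicator dynamics can be chaotic with four strategies [7], or with two strategies in discrete time [8]. Andrade, Frongillo, and Piliouras proved that replicator dynamics approximate any smooth flow on a simplex over a finite horizon, after a change of coordinates [9]. Their game and its number of strategies depend on the flow and the horizon. There are also purpose-built differential equations whose solutions approximate every continuous function [10, 11].

Here, we show that the two-strategy model of Ref. [6] has a similar property on the complete graph. For a given accuracy, one parameter set approximates all paths that respect the rate of imitation, up to a small change of speed (Theorem 2). The result concerns the stochastic model as the population size tends to infinity, and it assumes no moment closure. We also prove a lower bound on the selection intensity that this requires, and an upper bound on entropy that our construction attains up to a constant factor (Theorem 1). Finally, we show that the mean-field approximation can have positive topological entropy (Theorem 3).

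## 2 Model

We use the model of Ref. [6] on the complete graph with $N$ nodes. Each node is a cooperator (C) or a defector (D). An edge has type $j=0$, $1$, or $2$ if it is a CC, CD, or DD edge, respectively. It also has an environmental state $m\in\{0,1\}$, where $1$ means rich. Its payoff matrix $\begin{pmatrix}R_m&S_m\\T_m&P_m\end{pmatrix}$ satisfies

$$R_0>T_0,\quad S_0>P_0,\quad R_1<T_1,\quad S_1<P_1. \tag{1}$$

The payoff $F_i$ of node $i$ is the average over its edges. We denote by $M$ the difference between the largest and smallest of the eight payoffs.

In a strategy update, node $i$ picks another node $k$ uniformly and copies it with probability $1/(1+e^{-\beta(F_k-F_i)})$. In an environmental update at $i$, all edges incident to $i$ are updated independently. An edge of type $j$ moves from state $0$ to $1$ with probability $p_j$, and from $1$ to $0$ with probability $q_j$, where

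$$1>p_0>p_1>p_2>0,\qquad 0<q_0<q_1<q_2<1. \tag{2}$$

A fraction $\omega\in(0,1)$ of the updates are environmental. We call a parameter set *admissible* if it satisfies Eqs. (1) and (2).

We let each node make strategy updates at rate $1$ and environmental updates at rate $\nu=\omega/(1-\omega)$. The sequence of updates is then that of Ref. [6], and one time unit contains $N/(1-\omega)$ rounds on average. Let $x(t)$ be the fraction of cooperators and $\bar x(t)=\mathbb E\,x(t)$.

A *homogeneous initial condition* is specified by $\zeta=(x_0,r_0,r_1,r_2)\in[0,1]^4$. Nodes cooperate independently with probability $x_0$. Given the strategies, edges of type $j$ are rich independently with probability $r_j$.

A Lipschitz path $\varphi:[0,\mathcal T]\to[0,1]$ is *feasible* if $|\dot\varphi|\le\varphi(1-\varphi)$ almost everywhere. We call a parameter set *$\delta$-universal* if the following holds for every $\mathcal T>0$ and every feasible $\varphi$. There are homogeneous initial conditions $\zeta_N$ and deterministic piecewise linear time changes $\psi_N$, with $\psi_N(0)=0$ and $|\dot\psi_N-1|\le\delta$, such that

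$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t\le\mathcal T}|x(\psi_N(t))-\varphi(t)|\le\delta\Big)=1.$$

The parameters may not depend on $N$, $\mathcal T$, or $\varphi$.

To count distinguishable trajectories, consider the largest number of homogeneous initial conditions whose means $\bar x$ pairwise differ by more than $a$ somewhere on $[0,\mathcal T]$. Let $\mathcal N(\mathcal T,a)$ be its lower limit as $N\to\infty$. We define the *entropy* by

$$H=\sup_{a>0}\ \limsup_{\mathcal T\to\infty}\frac{\log\mathcal N(\mathcal T,a)}{\mathcal T}. \tag{3}$$

## 3 Bounds for all parameter values

### 3.1 Speed limit

Let $Nn^+(t)$ and $Nn^-(t)$ be the numbers of D$\to$C and C$\to$D changes up to time $t$. The two imitation probabilities across a CD edge sum to one. Therefore, changes occur at total rate $N^2x(1-x)/(N-1)$, and Doob's inequality gives

$$\sup_{t\le\mathcal T}\Big|n^+(t)+n^-(t)-\int_0^t x(1-x)\,dt'\Big|\to0 \tag{4}$$

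in mean square, uniformly over parameters and initial configurations. Because $n^+(t)-n^-(t)=x(t)-x(0)$, every path that is a uniform limit in probability of $x$, with $N\to\infty$, is feasible. We also have

$$\frac{d\bar x}{dt}=\frac1{N(N-1)}\,\mathbb E\sum_{i\in \mathrm C,\ k\in \mathrm D}\tanh\frac{\beta(F_i-F_k)}2. \tag{5}$$

Jensen's inequality then yields $|d\bar x/dt|\le\frac N{N-1}\bar x(1-\bar x)$.

### 3.2 Dependence on the initial condition

We run two copies of the model with the same clocks, partners, and uniform random variables. Let $\mathcal D$ be the fraction of edges on which the copies differ in the environmental state or in the strategy of an endpoint. Let $\mathcal D_i$ be the same fraction among the edges at $i$. The average of the $\mathcal D_i$ is $\mathcal D$, and the two values of $x$ differ by at most $\mathcal D$.

Environmental updates do not increase $\mathcal D$. The two values of $F_i$ differ by at most $M\mathcal D_i$. Hence an update of $i$ with partner $k$ creates a disagreement at $i$ with probability at most $\mathcal D_k+\beta M(\mathcal D_i+\mathcal D_k)/4$. Such an event increases $\mathcal D$ by at most $2/N$. Therefore,

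$$\mathbb E\,\mathcal D(t)\le e^{Kt}\,\mathbb E\,\mathcal D(0),\qquad K=2+\beta M. \tag{6}$$

Equation (6) implies concentration. The martingale obtained by conditioning $x(t)$ on the past has jumps of size at most $2e^{Kt}/N$, at total rate $(1+\nu)N$. A homogeneous initial configuration is generated by one independent variable per node and one per edge. Changing one of them affects at most $N-1$ edges or one edge, respectively. The martingale bound and the Efron–Stein inequality give $\operatorname{Var}x(t)=O(1/N)$, uniformly in $\zeta$ and $t\le\mathcal T$. Together with Eq. (4), this shows that $\sup_{t\le\mathcal T}|x-\bar x|\to0$ in probability, uniformly in $\zeta$.

Two homogeneous initial conditions can be coupled so that $\mathbb E\,\mathcal D(0)\le3\|\zeta-\zeta'\|_\infty$. Consequently,

$$\mathcal N(\mathcal T,a)\le\big(1+3e^{K\mathcal T}/a\big)^4. \tag{7}$$

Now suppose that a parameter set is $\delta$-universal with $\delta\le1/100$. For each word of $n$ signs, consider the path that moves at full speed from $1/2$ to $1/2\pm10\delta$ and back, once for each sign. Its duration is at most $100n\delta$.

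Any path within $2\delta$ of a time change of this target determines the word. One reads the signs of its successive passages from $|x-1/2|\le2\delta$ to $|x-1/2|\ge8\delta$. For large $N$, the means lie within $3\delta/2$ of their time-changed targets, so $\mathcal N(200n\delta,\delta/2)\ge2^n$. Letting $n\to\infty$ in Eq. (7) gives $800K\delta\ge\log2$. We have proved the following.

**Theorem 1.** *Every parameter set satisfies $H\le4(2+\beta M)$. If it is $\delta$-universal with $\delta\le1/100$, then $2+\beta M\ge1/(1200\,\delta)$.*

## 4 Relay approximation

In this section, we study a three-dimensional system that will describe the model over short times. Its solutions can leave a repelling plane and return to it tangentially. This mechanism is known to cause nonuniqueness and chaos in discontinuous systems [12–14]. We design such a system whose mean output can be held near either $+1$ or $-1$, and switched between them.

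### 4.1 Dynamics

For small $\gamma,h>0$, we set $\lambda_0=1/h$, $\lambda_1=1$, and $\lambda_2=1-h$. We define $c_0$, $c_1$, and $c_2$ by

$$Q(z)=z^2+2\gamma^3z+\gamma^2,\quad \Pi(z)=(1+hz)(z+1)(z+1-h),\quad \frac{Q(z)}{\Pi(z)}=\sum_{j=0}^2\frac{c_j\lambda_j}{z+\lambda_j}. \tag{8}$$

No $c_j$ vanishes, because $Q$ has no real root. Setting $z=0$ gives $G\equiv\sum c_j=\gamma^2/(1-h)$, and letting $z\to\infty$ gives $\sum c_j\lambda_j=1/h$. The *relay system* with constant bias $b$ is

$$u_j'=\lambda_j(\theta-u_j),\qquad \sigma=\sum_jc_ju_j-Gb,\qquad \theta\in[-1,1],\quad \theta=\operatorname{sign}\sigma\ \text{ if }\sigma\ne0. \tag{9}$$

Primes denote derivatives with respect to a fast time $\tau$. In section 5, $\sigma$ will be the scaled payoff advantage of cooperators, and $\theta$ the growth rate of their log-odds.

Let $E=h\sum c_j\lambda_ju_j$ and $J=h\sum c_j\lambda_j^2(E-u_j)$. Then

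$$h\sigma'=\theta-E,\qquad\text{and } E'=J\text{ whenever }\theta=E. \tag{10}$$

A solution *slides* if it stays on the plane $\sigma=0$. This requires $\theta=E$ and $\theta'=J$. By Eq. (8), a sliding solution obeys

$$\theta''+2\gamma^3\theta'+\gamma^2(\theta-b)=0, \tag{11}$$

which does not involve $h$. Where $|E|<1$, a solution may leave the plane on either side at any time.

The functions $(\sigma,E,J)$ are coordinates for $u$. Indeed, if all three vanish and $b=0$, then the sliding solution has $\theta\equiv0$. Thus $\sum c_ju_j(0)e^{-\lambda_j\tau}\equiv0$, and so $u(0)=0$.

### 4.2 Loops

Suppose that a solution leaves the plane at $(E,J)$ with $\theta=1$. We call this motion a *flight*. Then $\sigma$ is the response of the filter $Q/\Pi$ to the difference between $1$ and the solution of Eq. (11) with data $(E,J)$. Its Laplace transform is

$$\frac{(1-E)(z^2+2\gamma^3z)-Jz+(1-b)\gamma^2}{z\,\Pi(z)}. \tag{12}$$

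The factor $1/(1+hz)$ acts by convolution with $h^{-1}e^{-\tau/h}$. Therefore, as $h\to0$, the function $\sigma$ converges with all derivatives, on compact subsets of $\tau>0$, to

$$a_0+(a_1-a_2\tau)e^{-\tau}, \tag{13}$$

where

$$a_0=(1-b)\gamma^2,\qquad a_1=1-E-a_0,\qquad a_2=(1-2\gamma^3)(1-E)+J+a_0.$$

The convergence includes derivatives in $(E,J,b)$, on which $\sigma$ depends affinely. If the three coefficients are positive, Eq. (13) has a nondegenerate minimum at $\tau_*=1+a_1/a_2$. Its value is

$$a_0(1-e^{\Phi}),\qquad \Phi=\log\frac{a_2}{a_0}-1-\frac{a_1}{a_2}. \tag{14}$$

We look for points of departure at which this minimum is zero. Let $\Gamma$ solve Eq. (11) with $b=0$, $\Gamma(0)=1$, and $\Gamma'(0)=0$. Because $\gamma^2\Gamma^2+\Gamma'^2$ strictly decreases, $|\Gamma(\tau)|<1$ for $\tau>0$. We consider departures from the two solutions

$$\Theta_b^\pm(\tau)=b+(\pm1-b)\Gamma(\tau).$$

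First let $b=0$. On bounded intervals, $\Gamma=1-\gamma^2\tau^2/2+O(\gamma^4)$ in the $C^2$ norm. After the half-period $\tau_\gamma=\pi/\sqrt{\gamma^2-\gamma^6}$, we have

$$\Theta_0^-(\tau_\gamma+\tau)=e^{-\gamma^3\tau_\gamma}\Gamma(\tau)=\big(1-\pi\gamma^2+O(\gamma^4)\big)\Gamma(\tau).$$

Set $v=0$ for a departure from $\Theta_0^+(\tau)$, and $v=\pi$ for a departure from $\Theta_0^-(\tau_\gamma+\tau)$. As $\gamma\to0$,

$$\frac{a_1}{a_0}\to\hat a_1=v+\frac{\tau^2}2-1,\qquad \frac{a_2}{a_0}\to\hat a_2=v+\frac{\tau^2}2-\tau+1$$

in $C^1$. The limit of $\Phi$ equals $\log(1+v)-2<0$ at $\tau=2$ and tends to infinity with $\tau$. Its derivative is $[(\tau-1)\hat a_1-\hat a_2]/\hat a_2^2$. This is positive for $\tau>2$, because $\hat a_1=\hat a_2+\tau-2$ and $\hat a_2>0$. Therefore, for small $\gamma$, the function $\Phi$ has a simple zero with $\tau>2$ in both cases. These zeros stay bounded as $\gamma\to0$.

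We fix such a $\gamma$. There is a $b_*>0$ such that, for $|b|\le b_*$, both simple zeros persist and $|\Theta_b^\pm|<1$ at all positive times up to the departure.

Along $\Theta_b^+$, all three coefficients are proportional to $1-b$. Thus the departure time $\tau_0$ and the flight time $\tau_*$ do not depend on $b$. We set

$$L=\tau_0+\tau_*,\qquad \kappa=\frac1L\Big(\tau_*+\int_0^{\tau_0}\Gamma\,d\tau\Big). \tag{15}$$

Then $\kappa<1$ and $\kappa=1-O(\gamma^2)$. The mean of $\theta$ over this slide and flight is $\kappa+(1-\kappa)b$.

We now return to $h>0$. Let $V_b^\pm$ be the closed disk of radius $\xi$ in the $(E,J)$ plane centered at $(\Theta_b^\pm(1),\Theta_b^{\pm\prime}(1))$. Consider the sliding solution from any point of either disk. For small $\xi$ and $h$, the implicit function theorem gives a departure time $\tau_1$ and a flight time $\tau_2$ such that the flight ends with $\sigma=\sigma'=0$ and $\sigma''>0$. Both times are continuous in the starting point and $b$. The local minimum of $\sigma$ has a nonzero derivative with respect to the departure time.

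During the flight, $\sigma$ is a nonzero combination of four real exponentials, including the constant. It therefore has at most three zeros, counted with multiplicity. These are $0$ and the double zero $\tau_2$, so $\sigma>0$ in between. Likewise, $\sigma'$ has at most two zeros, so the flight has a single peak.

At the landing, Eq. (10) gives $E=1$ and $J=-h\sigma''$, which is negative and of order $h$. By Eq. (11), the solution can then slide for one time unit with $|E|<1$ after the initial instant. It ends within $O(h)$ of the center of $V_b^+$. We take $h$ so small that this distance is less than $\xi/2$.

We call this slide, flight, and unit slide a *$(+)$-loop*. The symmetry $(u,\theta,b)\mapsto(-u,-\theta,-b)$ gives $(-)$-loops, which end in $V_b^-$. Thus either kind of loop can start from either disk. For $s=\pm1$, an $s$-loop starting in $V_b^s$ has duration and $\int\theta\,d\tau$ converging uniformly to $L$ and $L[s\kappa+(1-\kappa)b]$ as $\xi,h\to0$. For fixed $\xi$ and $h$, let $L_*-1$ bound the durations of all loops from above, and let $\sigma_*>0$ bound their peak values of $|\sigma|$ from below.

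### 4.3 Selecting loops by the initial condition

The model will satisfy Eq. (9) only approximately. An *$\eta$-solution* consists of a continuous function $\theta$ and $C^1$ functions $u$ and $b$ such that

$$|b|\le b_*,\quad |b'|\le\eta,\quad |\theta|\le1+\eta,\quad |u_j'-\lambda_j(\theta-u_j)|\le\eta,$$

and $|\theta-\operatorname{sign}\sigma|\le\eta$ whenever $|\sigma|\ge\eta$.

Consider a sequence of $\eta$-solutions with $\eta\to0$ and bounded initial values. Along a subsequence, on bounded intervals, $u$ converges uniformly, $b$ converges to a constant, and $\theta$ converges weakly. The limit solves Eq. (9). This compactness makes all estimates below uniform as $\eta\to0$.

Take a family of $\eta$-solutions indexed by a real parameter $w$, with $u$ and $b$ jointly continuous in $(w,\tau)$. A *gate* is a compact interval of $w$ together with a continuous choice of times $\tau(w)$ at which $|\sigma|\le\eta$, with $\sigma=\eta$ at one end of the interval and $\sigma=-\eta$ at the other. It has *type* $s$ if $(E,J)\in V_b^s$ at these times.

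We show that a gate of either type contains a subinterval whose members approximately make a $(+)$-loop and reach a gate of type $+$. The other sign is symmetric. The argument is a form of Ważewski's principle [15].

*Sliding.* Start from a gate, and let $\bar\tau(w)>0$ be continuous and bounded. Suppose that the sliding solution with the data $(E,J,b)$ of each member keeps $|E|$ uniformly below $1$ for a time $\bar\tau(w)$. While $|\sigma|\le\eta$, the member stays close to this solution. By Eq. (10), $\sigma'$ therefore points strictly outward at $\sigma=\pm\eta$.

Stop each member when $|\sigma|=\eta$ or when time $\bar\tau(w)$ has elapsed. The elapsed time $\hat\tau(w)$ is continuous, because exits are transversal. The point $(\hat\tau-\bar\tau,\sigma)$ thus moves continuously on the boundary of the half-strip $(-\infty,0]\times[-\eta,\eta]$. At the two ends of the interval, $\hat\tau=0$ and the point lies on opposite sides. Hence each intervening subarc is traversed from end to end, without being left, over some subinterval.

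We apply this observation with $\bar\tau=\tau_1+\rho'$, where $\rho'>0$ is chosen below. We obtain a subinterval whose members exit through $\sigma=\eta$, with $\hat\tau-\tau_1$ running from $-\rho'$ to $\rho'$. After the exit, $\sigma$ grows at a rate bounded below for a fixed time. Thus limits of these members begin a flight immediately.

*Landing.* The landing points of $(+)$-loops form a compact set. On a neighborhood $U$ of this set, $E>0$ and the second derivative of $\sigma$ along the flow with $\theta=1$ is positive. Measure time from the departure. We choose $\rho\in(0,1)$, and then $\rho'$, independently of $\eta$, so that every flight departing within $\rho'$ of $\tau_1$ has the following properties.

- With $\theta\equiv1$, we have $\sigma>0$ on $(0,\tau_2-\rho]$ and at $\tau_2+\rho$.
- Every continuation under Eq. (9) stays in $U$ during $[\tau_2-\rho,\tau_2+\rho]$.
- With $\theta\equiv1$, the minimum $\sigma_{\min}$ over that interval vanishes only for departure at $\tau_1$, where it changes sign.

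In $U$, a negative excursion of $\sigma$ cannot end, because $h\sigma'=-1-E<0$. A positive excursion cannot both start and end in $U$, by strict convexity.

If $\sigma_{\min}>0$, then $\sigma(\tau_2+\rho)>0$. If $\sigma_{\min}<0$, the solution reaches the plane with $E>1$ and must cross it, so $\sigma(\tau_2+\rho)<0$. Therefore, $\sigma(\tau_2+\rho)=0$ forces departure at $\tau_1$ and sliding on $[\tau_2,\tau_2+\rho]$. In other words, it forces the solution to follow the loop.

For small $\eta$, the values of $\sigma$ at time $\tau_2+\rho$ after the exit thus lie above $\eta$ at one end of our subinterval and below $-\eta$ at the other. A smaller subinterval is a gate at that time. Every limit of its members follows the loop.

*Completing the loop.* We apply the sliding argument again with $\bar\tau=1-\rho$ and select the subarc $\hat\tau=\bar\tau$. This gives a gate. It has type $+$ for small $\eta$, because exact loops end within $\xi/2$ of the center of $V_b^+$.

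A *block* consists of $n$ successive loops of the same sign $s$. Only its first loop can start outside $V_b^s$, and that loop contributes $O(1/n)$ to averages over the block. We conclude the following.

**Lemma 1.** *Fix a small $\gamma$ and any $\iota>0$. Take $\xi$ and then $h$ sufficiently small, $n$ sufficiently large, and $\eta$ sufficiently small. Suppose that the members of a gate of either type remain $\eta$-solutions for a further time $nL_*$. Then, for each $s=\pm1$, a subinterval reaches a gate of type $s$. Between the two gates, each of its members satisfies*

$$\text{duration}=nL(1+e'),\qquad \int\theta\,d\tau=nL\,[s\kappa+(1-\kappa)b+e],\qquad |e|,|e'|\le\iota, \tag{16}$$

*where $b$ is its bias at the first gate. Its $\sigma$ follows those of $n$ successive $s$-loops to within $\sigma_*/10$.*

### 4.4 Tracking a slow path

We add a slow variable $y$ with $y'=\varepsilon\theta$, and we set $b=-\alpha\sinh y$ with $\alpha>0$. This bias prevents the errors in Eq. (16) from accumulating. Assume that the members are $\eta$-solutions while $|y|\le y_*$, and that they start from a gate of type $+$ with $y=f_0$.

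Let $\Delta=\varepsilon nL$. Given target values $f_0,f_1,\dots$, suppose that the signs $s_0,s_1,\dots$ of the blocks satisfy

$$|W_k|\le2\Delta,\qquad W_k=\Delta\sum_{l<k}[\kappa s_l-(1-\kappa)\alpha\sinh f_l]-(f_k-f_0). \tag{17}$$

Let $y_k$ be a member's value of $y$ after $k$ blocks, and put $z_k=y_k-f_k-W_k$. Equation (16) and the mean value theorem give

$$z_{k+1}=z_k-\Delta\alpha_k(z_k+W_k)+\Delta e_k,\qquad (1-\kappa)\alpha\le\alpha_k\le\alpha\cosh y_*.$$

For small $\varepsilon$, we have $\Delta\alpha_k\le1$. Induction then yields $|z_k|\le2\Delta+\iota/[(1-\kappa)\alpha]$, and hence

$$|y_k-f_k|\le4\Delta+\frac{\iota}{(1-\kappa)\alpha}. \tag{18}$$

During a time $nL_*$, the variable $y$ changes by $O(\varepsilon)$. Suppose that $\sup_k|f_k|+\iota/[(1-\kappa)\alpha]$ is below $y_*$ by a fixed margin. Then the members stay in $|y|\le y_*$, and Lemma 1 applies at every step. The required smallness of $\varepsilon$ does not depend on the number of blocks.

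## 5 Agent-based dynamics

### 5.1 Payoffs and switching probabilities

Let $\chi=1-\gamma^2/8$ and $(\hat q_0,\hat q_1,\hat q_2)=h(\chi,1,1+\chi)$. We set

$$p_j=\varepsilon^3(\lambda_j-\hat q_j),\qquad q_j=\varepsilon^3\hat q_j,\qquad \omega=\frac1{1+2\varepsilon^4}. \tag{19}$$

Equation (2) holds for small $h$ and then small $\varepsilon$. Each edge is updated at rate $2\nu=\varepsilon^{-4}$. While it has type $j$, its probability of being rich relaxes at rate $\lambda_j/\varepsilon$ toward $\mu_j=1-\hat q_j/\lambda_j$.

Let $d_1=\mu_0-\mu_1$ and $d_2=\mu_1-\mu_2$. We define the slopes

$$B_R=-\frac{c_0\lambda_0}{d_1},\quad B_S=\frac{c_2-G/2}{d_1},\quad B_T=\frac{G/2-c_0}{d_2},\quad B_P=\frac{c_2\lambda_2}{d_2} \tag{20}$$

and, for a constant $Z$, the payoffs

$$\begin{aligned}R_m&=Z+B_R(m-\mu_0)+\varepsilon G\alpha/4,& S_m&=B_S(m-\mu_1)-\varepsilon G\alpha/4,\\ T_m&=Z+B_T(m-\mu_1),& P_m&=B_P(m-\mu_2).\end{aligned} \tag{21}$$

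To verify Eq. (1), we set $\varepsilon=0$ and let $h\to0$. Then $d_1\sim h$, $d_2\sim\chi h$, $c_0\to1$, and $c_2\sim Q(-1)/h$, where $Q(-1)>0$. We obtain

$$R_0-T_0\sim\frac1{h^2},\qquad T_1-R_1\to\chi-\frac{1-\gamma^2/2}{\chi},$$

$$S_0-P_0\sim\frac{Q(-1)}{h^2}\Big(\frac1\chi-1\Big),\qquad P_1-S_1\sim\frac{Q(-1)}{\chi h}.$$

All four are positive, because $1-\gamma^2/2<\chi^2<1$. Thus the parameters are admissible for small $h$ and then small $\varepsilon$. Taking $Z$ large also gives the usual ordering $T_1>R_1>P_1>S_1$ of the prisoner's dilemma.

### 5.2 Reduction to the relay system

We define deterministic functions by

$$y=\log\frac{\bar x}{1-\bar x},\qquad \theta=\frac{dy}{dt},\qquad b=-\alpha\sinh y,\qquad \varepsilon\frac{du_j}{dt}=\lambda_j(\theta-u_j),$$

and we set $\tau=t/\varepsilon$. Given $x_0\in(0,1)$ and $u(0)$ in a fixed bounded set, we use the initial condition

$$\begin{aligned}r_0&=\mu_0-\frac{\varepsilon(1-x_0)d_1[1+u_0(0)]}{2\lambda_0},\qquad r_2=\mu_2+\frac{\varepsilon x_0d_2[1-u_2(0)]}{2\lambda_2},\\ r_1&=\mu_1+\varepsilon x_0(1-x_0)\,\frac{B_Sd_1[1-u_1(0)]+B_Td_2[1+u_1(0)]}{2[(1-x_0)B_S-x_0B_T]}.\end{aligned} \tag{22}$$

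Because $B_S>0>B_T$, these probabilities lie in $(0,1)$ for small $\varepsilon$. For fixed $N$, the mean $\bar x$ is a polynomial in $\zeta$ with coefficients smooth in $t$. Hence $u$ and $b$ are jointly continuous in $u(0)$ and $t$.

A player who has just changed strategy still has edges adapted to the old strategy. Such players are rare, and they affect the payoffs of almost all cooperators, or almost all defectors, in the same way. We show in Appendix A that a cooperator $i$ and a defector $k$ satisfy

$$F_i-F_k=\frac\varepsilon2\,\bar x(1-\bar x)\,\sigma+o(\varepsilon), \tag{23}$$

except on an expected fraction $o(1)$ of pairs. Here $N\to\infty$ first and then $\varepsilon\to0$. The estimate is uniform in the initial data and in $t\le\mathcal T$, and its limiting error bounds do not depend on $\beta$ or $\mathcal T$.

If $|y|\le y_*$ and $|\sigma|\ge\eta$, the main term in Eq. (23) has the sign of $\sigma$ and size at least a constant times $\varepsilon$. Substitution into Eq. (5), together with concentration, gives $|\theta-\operatorname{sign}\sigma|\le\eta$ when $\beta\varepsilon$ is large. We also have $|\theta|\le N/(N-1)$ and $b'=O(\varepsilon)$. This proves the following.

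**Lemma 2.** *Fix $\gamma$, $h$, $Z$, $\eta$, and $\alpha,y_*$ with $\alpha\sinh y_*\le b_*$. There are $g,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\beta=g/\varepsilon$. For every $\mathcal T$ and all sufficiently large $N$, every initial condition (22) gives an $\eta$-solution as long as $t\le\mathcal T$ and $|y|\le y_*$.*

### 5.3 Following a prescribed path

Given $\delta\in(0,1)$, we choose the constants in the following order.

1. Choose $\gamma$ so that $\kappa\ge1-\delta/8$. This fixes $L$ and $b_*$.
2. Choose $Y$ with $1/(1+e^Y)\le\delta/4$, and set $y_*=Y+1$.
3. Choose $\alpha$ with $\alpha\cosh y_*\le\min(b_*,\delta/8)$, and set $\iota=(1-\kappa)\alpha\delta/4$.
4. Choose $\xi$, $h$, $n$, and $\eta$ as in Lemma 1, with $h$ small enough for section 5.1, and fix $Z$.
5. Take $g$ from Lemma 2, any sufficiently small $\varepsilon$, and $\beta=g/\varepsilon$.

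Now let $\varphi$ be feasible on $[0,\mathcal T]$, and extend it as a constant afterward. Let $f(t)$ be the log-odds of $\varphi((1-\delta/4)t)$, truncated to $[-Y,Y]$. Then $|\dot f|\le1-\delta/4$. With $f_k=f(k\Delta)$, we have

$$\Big|\frac{f_{k+1}-f_k}\Delta+(1-\kappa)\alpha\sinh f_k\Big|\le1-\frac\delta8\le\kappa.$$

Choosing $s_k=+1$ when $W_k\le0$ and $s_k=-1$ otherwise therefore maintains Eq. (17).

We set $y(0)=f_0$. We place $(E,J)$ at the center of $V_b^+$ and let $\sigma(0)$ range over $[-\eta,\eta]$. Through Eq. (22), this gives a family of homogeneous initial conditions that forms a gate of type $+$. For large $N$, Lemmas 1 and 2 provide a member that makes all the required blocks and satisfies Eq. (18).

Define $\psi_N$ by sending $(1-\delta/4)k\Delta$ to the time $t$ at which this member completes its $k$th block, with linear interpolation. By Eq. (16), its slope lies in $[1,1+\delta]$. By Eq. (18), the error in log-odds is at most $\delta/4+O(\varepsilon)\le\delta$. The logistic function has slope at most $1/4$, and truncation changes the target by at most $\delta/4$. Therefore, $|\bar x(\psi_N(t))-\varphi(t)|\le\delta/2$ on $[0,\mathcal T]$. Concentration shows that the parameter set is $\delta$-universal.

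### 5.4 Entropy

Take $f_k=0$, and arrange the signs in pairs, each freely chosen as $(+,-)$ or $(-,+)$. Equation (17) holds for all such choices. Thus $2^k$ different sequences are realized within time $4k\Delta$.

Each flight has a single peak of height at least $\sigma_*$. Hence the sequence can be read from any function within $\sigma_*/10$ of the member's $\sigma$. One records the signs of its passages from $|\sigma|\le\sigma_*/4$ to $|\sigma|\ge3\sigma_*/4$.

Solving the equation for $u_j$ and integrating by parts shows that two members satisfy

$$\sup|\sigma-\tilde\sigma|\le O(\eta)+O(\varepsilon^{-1})\sup|y-\tilde y|.$$

We may take $\eta$ so small that the first term is below $\sigma_*/20$. Different sequences then give means that differ somewhere by more than a constant $a>0$, independent of $k$ and $N$. Therefore, $H\ge(\log2)/(4\Delta)$, which is proportional to $\beta$.

The payoffs (21) stay bounded as $\varepsilon\to0$. We can shift and rescale them into $[0,1]$, which multiplies $\beta$ by a constant. We have proved our main result.

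**Theorem 2.** *For every $\delta\in(0,1)$, there are $\beta_0,c>0$ such that, for every $\beta\ge\beta_0$, some admissible parameter set with selection intensity $\beta$ and payoffs in $[0,1]$ is $\delta$-universal and has $H\ge c\beta$.*

On a fixed horizon, $|\psi_N(t)-t|\le\delta\mathcal T$, so the time change can be removed by decreasing $\delta$. Combining this observation with section 3 gives two sharp statements.

**Corollary.** *A path $\varphi:[0,\mathcal T]\to[0,1]$ is a uniform limit in probability of $x$, along some sequence of admissible parameter sets and initial conditions with $N\to\infty$, if and only if it is feasible. The supremum of $H$ over admissible parameter sets with payoffs in $[0,1]$ and selection intensity $\beta$ is of exact order $\beta$ as $\beta\to\infty$.*

## 6 Mean-field approximation

Let $r_j$ now denote the fraction of rich edges among those of type $j$. In our time unit and with Eq. (19), the regularized mean-field system of Ref. [6] is

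$$\begin{aligned}\dot x&=x(1-x)\theta,\qquad \theta=\tanh[\beta(F_C-F_D)/2],\\ \dot r_0&=\varepsilon^{-1}\lambda_0(\mu_0-r_0)+(1-x)(1+\theta)(r_1-r_0),\\ \dot r_1&=\varepsilon^{-1}\lambda_1(\mu_1-r_1)+\tfrac12[x(1-\theta)(r_0-r_1)+(1-x)(1+\theta)(r_2-r_1)],\\ \dot r_2&=\varepsilon^{-1}\lambda_2(\mu_2-r_2)+x(1-\theta)(r_1-r_2).\end{aligned} \tag{24}$$

Here $F_C=xR_{r_0}+(1-x)S_{r_1}$ and $F_D=xT_{r_1}+(1-x)P_{r_2}$, with the payoffs interpolated linearly in $m$.

We modify two ingredients of section 5.1. First, we set $B_S=B_T-2c_1/(d_1+d_2)$. Then $B_S\sim2Q(-1)/[(1+\chi)h^2]$, whereas $B_P\sim Q(-1)/(\chi h^2)$. Because $2\chi<1+\chi$, we still have $S_0>P_0$ and $S_1<P_1$. Second, we replace the terms $\pm\varepsilon G\alpha/4$ in Eq. (21) by $\varepsilon(\pm G\alpha/2-c_*/4)$, where

$$c_*=c_0-c_2-c_1\frac{d_1-d_2}{d_1+d_2}.$$

We let $y$ be the log-odds of $x$, set $b=-\alpha\sinh y$, and define $u$ by

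$$r_0=\mu_0-\frac{\varepsilon d_1(1+u_0)}{2\lambda_0},\quad r_1=\mu_1+\frac{\varepsilon[d_1(1-u_1)-d_2(1+u_1)]}4,\quad r_2=\mu_2+\frac{\varepsilon d_2(1-u_2)}{2\lambda_2}.$$

For bounded $u$ and small $|y|$, substitution gives

$$y'=\varepsilon\theta,\qquad u_j'=\lambda_j(\theta-u_j)+O(|y|+\varepsilon),\qquad F_C-F_D=\varepsilon x(1-x)[\sigma+O(|y|)],$$

with constants independent of $\alpha$. The second equation keeps $u$ bounded.

Fix a small $\gamma$, and apply Lemma 1 with $\iota=(1-\kappa)b_*/4$. Then choose $y_*\le1$ small relative to $\eta$, and set $\alpha=b_*/\sinh y_*$. For a large constant $g$, small $\varepsilon$, and $\beta=g/\varepsilon$, solutions of Eq. (24) are $\eta$-solutions while $|y|\le y_*$. Moreover, $\iota/[(1-\kappa)\alpha]<y_*/2$, so section 4.4 applies with $f_k=0$.

We use the initial gate of section 5.3. Each infinite sequence of pairs $(+,-)$ and $(-,+)$ gives nested compact intervals of initial conditions, and hence a solution that realizes it. The closure of the union of these forward orbits is compact and forward invariant. As in section 5.4, $2^k$ of the orbits are uniformly separated within time $4k\Delta$. After rescaling the payoffs, we obtain the following.

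**Theorem 3.** *There is a $c>0$ such that, for every sufficiently large $\beta$, some admissible parameter set with selection intensity $\beta$ and payoffs in $[0,1]$ has the following property. Its mean-field system has a compact forward-invariant set in $0<x<1$ with topological entropy at least $c\beta$, in the time unit of section 2.*

## 7 Discussion

We characterized the time courses that negative edge-based feedback can approximate on large complete graphs. The speed limit of pairwise imitation is the only constraint common to all admissible parameters. Thus the bistability and limit cycles found in Ref. [6] cannot be extended to a classification of the model into convergent and periodic behavior. Our parameters differ from theirs, and our results do not conflict with their simulations.

The construction uses the different relaxation rates of CC, CD, and DD edges. These rates give the population three short memories of recent imitation, which strong selection amplifies. Unlike the construction of Ref. [9], ours keeps two strategies and uses one game for all target paths and horizons. Its geometric ingredients have precedents. The loops are related to sliding Shilnikov orbits [12, 13], and steering a slow variable through a choice of fast periodic orbits was developed by Brännström and Gelfreich for Hamiltonian systems [16]. Our contribution is to realize such a mechanism in the stochastic game under Eqs. (1) and (2), at speeds approaching the limit.

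The results have limitations. The parameters are extreme, the initial conditions are finely tuned, and the required population size depends on the horizon. We have not shown that chaos occurs on an attractor. We have also not shown that $\beta$ of order $1/\delta$ suffices for $\delta$-universality, so that part of Theorem 1 may not be sharp. Whether a similar result holds on networks of bounded degree warrants future work.

## Appendix A: Payoffs of typical nodes

In this section, we prove Eq. (23). Random errors are measured by their expected absolute values, with $N\to\infty$ taken before $\varepsilon\to0$.

**Removing the randomness of individual edges.** For each edge $ik$, let $\bar m_{ik}(0)=r_j$, where $j$ is its initial type. Whenever the edge is updated while it has type $j$, we replace $\bar m_{ik}$ by $\bar m_{ik}+\varepsilon^3\lambda_j(\mu_j-\bar m_{ik})$. Let $X$ be the symmetric matrix with entries $m_{ik}-\bar m_{ik}$ and zero diagonal.

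Strategy updates do not change $X$. In an environmental update, the affected entries are conditionally independent, and their conditional means are $(1-\varepsilon^3\lambda_j)X_{ik}$. Define

$$\Psi=\sum X_{i_1i_2}X_{i_2i_3}X_{i_3i_4}X_{i_4i_1},$$

where the sum is over distinct indices. Then $\Psi=\operatorname{tr}X^4+O(N^3)$ and $\mathbb E\Psi(0)=0$.

An environmental update at $i_2$ multiplies the conditional mean of a summand by a factor in $[0,1]$ that depends only on the strategies of $i_1$, $i_2$, and $i_3$. Up to $O(N^3)$, the drift of $\Psi$ is therefore a combination of eight traces $\operatorname{tr}(\Lambda_1X\Lambda_2X\Lambda_3X^2)$, with coefficients at most $4\nu$ in absolute value. Each $\Lambda_l$ is the diagonal projection onto the cooperators or the defectors.

Hölder's inequality for Schatten norms bounds each trace in absolute value by $\operatorname{tr}X^4$. Gronwall's inequality then gives $\mathbb E\operatorname{tr}X^4=O(N^3)$ for $t\le\mathcal T$. Hence the operator norm satisfies $\mathbb E\|X\|/N\to0$. Replacing $m_{ik}$ by $\bar m_{ik}$ changes the payoffs by $O(\|X\|/N)$ on average over nodes, which is negligible.

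**Expanding the memory of an edge.** Let $\ell=(\log\varepsilon)^2$, and consider the window $[t-\ell\varepsilon,t]\cap[0,\infty)$. The updates of an edge form a Poisson process of rate $\varepsilon^{-4}$. By Doob's inequality, their number in a subinterval of the window deviates from its mean by $O(\ell^{1/2}\varepsilon^{-3/2})$, simultaneously over all subintervals.

Therefore, while the edge keeps type $j$ for a time $t'$, the difference $\bar m_{ik}-\mu_j$ is multiplied by

$$e^{-\lambda_jt'/\varepsilon}+O(\ell^{1/2}\varepsilon^{3/2})=e^{-\lambda_jt'/\varepsilon}+o(\varepsilon).$$

Memory from before a full window is $o(\varepsilon)$, because $e^{-\lambda_2\ell}=o(\varepsilon)$.

Let $\varrho_j=(r_j-\mu_j)e^{-\lambda_jt/\varepsilon}$, which is $O(\varepsilon)$. Suppose that $i$ makes no strategy update in the window, which has probability $1-O(\ell\varepsilon)$. Its neighbors $k$ fall into three classes.

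- If $k$ does not change strategy in the window, then $\bar m_{ik}-\mu_j=\varrho_j+o(\varepsilon)$.
- If $k$ changes once, at time $t'$, and the type goes from $j'$ to $j$, then $\bar m_{ik}-\mu_j=(\mu_{j'}-\mu_j)e^{-\lambda_j(t-t')/\varepsilon}+O(\varepsilon)+o(\varepsilon)$. The $O(\varepsilon)$ bound is deterministic and comes from the initial condition. The expected fraction of these nodes is at most $\ell\varepsilon$.
- The remaining nodes, and their changes, number $O(\ell^2\varepsilon^2N)$ in expectation.

Define $I_j^\pm=\int_0^te^{-\lambda_j(t-t')/\varepsilon}\,dn^\pm(t')$. Summing over $k$ shows that, up to $o(\varepsilon)$, the payoff of such a cooperator is

$$Z\bar x+\frac{\varepsilon G\alpha}2\Big(\bar x-\frac12\Big)+B_R\big[x_0\varrho_0-d_1I_0^+\big]+B_S\big[(1-x_0)\varrho_1+d_1I_1^-\big],$$

and that of such a defector is

$$Z\bar x+B_T\big[x_0\varrho_1-d_2I_1^+\big]+B_P\big[(1-x_0)\varrho_2+d_2I_2^-\big].$$

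**Evaluating the integrals.** Equation (4), the identity $n^+-n^-=x-x(0)$, and concentration imply that

$$n^\pm(t)-\frac12\int_0^t\bar x(1-\bar x)(1\pm\theta)\,dt'\to0$$

uniformly for $t\le\mathcal T$. Integration by parts allows us to make this replacement in $I_j^\pm$. Because $\bar x$ is Lipschitz, we may then freeze $\bar x(1-\bar x)$ at time $t$, with an error $O(\varepsilon^2)$. The equation for $u_j$ gives

$$I_j^\pm=\frac{\varepsilon\bar x(1-\bar x)}{2\lambda_j}\Big\{1\pm u_j(t)-e^{-\lambda_jt/\varepsilon}[1\pm u_j(0)]\Big\}+o(\varepsilon).$$

By Eq. (22), the terms containing $u(0)$ cancel those containing $\varrho_j$ in the payoff difference, up to $O(\varepsilon^2)$. We use Eq. (20) and $\bar x-\frac12=\bar x(1-\bar x)\sinh y$ to obtain

$$F_i-F_k=\frac{\varepsilon\bar x(1-\bar x)}2\Big[G\alpha\sinh y+c_0(1+u_0)+\Big(c_2-\frac G2\Big)(1-u_1)+\Big(\frac G2-c_0\Big)(1+u_1)-c_2(1-u_2)\Big]+o(\varepsilon).$$

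Because $G=c_0+c_1+c_2$, the bracket equals $\sum_jc_ju_j-Gb=\sigma$. Markov's inequality now gives Eq. (23).
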